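\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{{\cal C}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\doo}{\operatorname{do}}

\title{\Large\textbf{In trials with noncompliance, only the natural facet
inequalities between observed and interventional probabilities
survive quantum noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients do not follow a randomized advice $z$, the statistics of their
treatment $x$ and outcome $y$ give only bounds on what an enforced treatment
would do. Janzing and Beth found that, for binary variables, quantum latent
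factors violate some of the classical bounds and respect the others. We extend
this classification to all finite numbers of arms, treatments and outcomes. The
classical polytope of observed and interventional probabilities has no facet
that is valid in quantum theory, apart from the natural inequalities
$0\le P(x,y|z)\le P(y|\doo x)$. Every other facet is violated by every
entangled pure state. Hence, for data in the interior of the classical model,
the classical identified set is safe against quantum noise exactly when it says
no more than the natural bounds.

For such data in two-arm trials the same holds for the sharp bound on each
single linear effect. With more arms we obtain a violation of the bound on a
single effect after splitting the arms into almost identical copies. The method
also answers Gill's question for all two-party Bell experiments in which one
party has two measurements: with any finite numbers of outcomes, every facet
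other than positivity is violated by every entangled pure state.
\end{abstract}

\section{Which conclusions from a trial with\\ noncompliance can be trusted?}

Suppose that patients are randomly assigned to the arms of a trial, that each
arm receives some advice, and that the patients then choose their treatment
themselves. We would like to know how many of them would recover if a certain
treatment were given to all. One conclusion requires almost no theory. If, in
some arm, $40\%$ of the patients take the drug and recover, then at least
$40\%$ would recover if everybody took it. Reasoning of this kind leads to the
\emph{natural bounds} of Robins and Manski \cite{Robins,Manski}.

A more ambitious statistician argues as follows. Each patient has a definite
reaction to each possible advice and a definite response to each possible
treatment. The population is a mixture of finitely many such types, and the
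mixture has to reproduce the data. Linear programming then gives the sharp
bounds of Balke and Pearl \cite{BP,Pearl}, which can be strictly better than
the natural ones. This analysis has been extended to more arms
\cite{Bonet,RR,KM}, more outcomes \cite{Kitagawa}, and more treatments
\cite{Song}. The number of inequalities grows exponentially \cite{Bou}.

Janzing and Beth \cite{JB} observed that the ambitious statistician has made an
assumption about physics. If the decision and the response are influenced by
the two halves of an entangled pair, a mixture of types need not exist. Of the
eight lower bounds of Balke and Pearl, four are then violated. The remaining
four, which express the natural reasoning above, stay true. Their stated aim
was to learn which rules of classical statistics can fail under quantum
uncertainty.

Later work has treated particular inequalities and families. Pearl's test of
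the model \cite{Pearl95}, a consequence of the natural bounds, holds in quantum
theory \cite{HLP}. Bonet's test and several of its relatives do not
\cite{Chaves,VH,Pod19}. Gachechiladze, Miklin and Chaves \cite{GMC} showed that
every entangled pure state violates the binary Balke--Pearl bound. Closest to
our question, Poderini et al.\ \cite{Pod24} studied the polytope formed jointly
by observed and interventional probabilities. For binary treatment and binary
outcome they found one class of facets besides the natural ones, and showed
that it is violated. In all these cases one starts from an explicit inequality.
For larger trials no general list of facets is available, and one could hope
that some of the unknown ones improve on the natural bounds without any
assumption about physics.

We show that there is no such facet, for any finite numbers of arms, treatments
and outcomes (Theorem~\ref{thm:main}). The reason is that a classical
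population on a non-natural facet always provides two types of patients whose
decision in one arm can be changed without leaving the facet. A superposition
of these two types gains in first order of a measurement angle and loses only
in second order. To find the types we need only look at the largest and the
smallest coefficient of the inequality.

Section~\ref{sec:single} turns to a single number such as the average causal
effect, for data in the interior of the classical model. With two arms, the
sharp classical bound fails whenever it improves on the natural one. With more
arms we prove this only after splitting the arms into almost identical copies.
Section~\ref{sec:bell} treats the second thought experiment of \cite{JB}, in
which the drug has no influence at all. There the method shows that all
nontrivial Bell facets are violated when one of the two parties has two
measurements. As in \cite{JB}, we ignore sampling error and make no claim that
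real patients are affected by entanglement.

\section{Classical inequalities and natural bounds}

Let $\cZ,\cX,\cY$ be the finite sets of arms, treatments and outcomes, each
with at least two elements. We call a pair $(x,y)$ a \emph{cell}. The trial
reveals the \emph{table} $P(x,y|z)$. The quantities of interest are
\[
q(x,y):=P(y|\doo x),
\]
the probabilities of the outcome $y$ when treatment $x$ is enforced. Let $\cV$
be the affine space of all pairs $(P,q)$ in which each $P(\cdot,\cdot|z)$ and
each $q(x,\cdot)$ sums to one. Interior points are always understood relative
to these normalizations.

A \emph{type} $(\xi,\eta)$ consists of a treatment $\xi_z$ for each arm $z$ and
an outcome $\eta_x$ for each treatment $x$. In arm $z$ it shows the cell
$(\xi_z,\eta_{\xi_z})$, and under enforced treatment $x$ it has the outcome
$\eta_x$. Thus every type defines a point of $\cV$. The models with a classical
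latent variable form the convex hull $\cC$ of these points \cite{Pearl}.

Every linear inequality on $\cV$ can be written as $h\ge0$ with
\begin{equation}\label{eq:h}
h(P,q)=c+g\cdot q-\sum_{z,x,y}f_z(x,y)P(x,y|z),
\qquad g\cdot q:=\sum_{x,y}g(x,y)q(x,y).
\end{equation}
Its value on a type is
\begin{equation}\label{eq:type}
h(\xi,\eta)=c+\sum_x g(x,\eta_x)-\sum_z f_z(\xi_z,\eta_{\xi_z}).
\end{equation}
We call the inequality \emph{classical} if all these values are non-negative.
A type with value zero is \emph{tight}. If a classical $h$ vanishes on a
mixture of types, then every type in the mixture is tight. From
(\ref{eq:type}) we read off a rule that will be used repeatedly:
\begin{quote}
$(*)$\quad In a tight type, $\xi_z$ maximizes the function
$x\mapsto f_z(x,\eta_x)$. Replacing $\xi_z$ by another maximizer gives again a
tight type.
\end{quote}

If all types are tight, $(*)$ gives $f_z(x,y)=f_z(x',y')$ whenever $x\ne x'$.
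Then each $f_z$ is constant, hence so is each $g(x,\cdot)$, and $h$ vanishes on
$\cV$. Therefore $\cC$ has full dimension, and the uniform mixture of all types
is an interior point. Its table is the uniform one.

We call a table \emph{regular} if it is an interior point of the set of
classical tables. Equivalently, it is a mixture of a classical table and the
uniform table, with positive weight on the latter. Regular tables have strictly
positive entries. Almost every classical table is regular, and a regular table
passes every test of the classical model.

The \emph{natural inequalities} are
\begin{equation}\label{eq:nat}
0\le P(x,y|z)\le q(x,y).
\end{equation}
They define a polytope $\cN\supseteq\cC$ in $\cV$. By summation they imply
Pearl's inequalities
\begin{equation}\label{eq:pearl}
\sum_y\max_z P(x,y|z)\le1\qquad(x\in\cX).
\end{equation}
For a classical table $P$, let $\cC(P)$ and $\cN(P)$ be the sets of those $q$
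for which $(P,q)$ lies in $\cC$ and $\cN$, respectively. The \emph{identified
set} $\cC(P)$ comprises everything that the classical statistician can conclude
about $q$. For a linear effect $g\cdot q$ the sharp classical bound and the
natural bound are
\[
L_\cC(P):=\min_{q\in\cC(P)}g\cdot q
\quad\ge\quad
L_\cN(P):=\min_{q\in\cN(P)}g\cdot q .
\]
Upper bounds are obtained by changing the sign of $g$. Note that $q\in\cN(P)$
attains $L_\cN(P)$ exactly when, for every $x$, the excess
$q(x,y)-\max_zP(x,y|z)$ is concentrated on outcomes that minimize $g(x,\cdot)$.

In the binary trial, the natural lower bound on the average causal effect
$ACE=q(x_1,y_1)-q(x_0,y_1)$ is
$\max_zP(x_1,y_1|z)+\max_zP(x_0,y_0|z)-1$. This is the maximum of the four
bounds that were shown in \cite{JB} to survive.

\section{Quantum noise as a superposition of two types}

In a \emph{quantum model} the latent factor is a state $\rho$ of two systems.
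The advice $z$ selects a measurement $(A_{x|z})_x$ on the left system, whose
result is the decision. The treatment $x$ selects a measurement $(B_{y|x})_y$
on the right system, whose result is the outcome:
\begin{equation}\label{eq:quantum}
P(x,y|z)=\tr\rho\,(A_{x|z}\otimes B_{y|x}),\qquad
q(x,y)=\tr\rho\,({\bf 1}\otimes B_{y|x}).
\end{equation}
This is the model of \cite{Chaves,GMC}. It is a special case of the algebraic
model of \cite{JB}, so all our violations occur there too. The advice never
acts on the system that produces the outcome. Since $0\le A_{x|z}\le{\bf 1}$,
the natural inequalities hold. Mixtures of quantum models are again quantum
models, since both systems can carry a copy of a classical variable.

We call a state on ${\mathbb C}^d\otimes{\mathbb C}^d$ a \emph{coherent pair}
if, in suitable local orthonormal bases,
\[
\rho=\sum_{i,j}\rho_{ij}\,|ii\rangle\langle jj|
\qquad\hbox{with $\rho_{ij}\neq0$ for some $i\neq j$.}
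\]
By the Schmidt decomposition, every entangled pure state is a coherent pair.
After renumbering and a change of phase we may assume $\kappa:=\rho_{01}>0$,
and we write $p:=\rho_{00}$ and $p':=\rho_{11}$. An inequality is
\emph{violated by $\rho$} if suitable measurements on $\rho$ give $h<0$. Let
$\cQ_\rho$ be the convex hull of all models (\ref{eq:quantum}) with this fixed
state. It contains $\cC$, because measurements may have predetermined results.

For the following calculation we denote the setting on the right by a separate
letter $w$. Consider any expression
\begin{equation}\label{eq:F}
h=\sum_{z,w,x,y}F_{zw}(x,y)\,\tr\rho\,(A_{x|z}\otimes B_{y|w}).
\end{equation}
Its value on a type is $\sum_{z,w}F_{zw}(\xi_z,\eta_w)$. The function
(\ref{eq:h}) has this form, with $w\in\cX$ and
\begin{equation}\label{eq:Fiv}
F_{zw}(x,y)=\frac{c}{|\cZ||\cX|}+\frac{g(w,y)}{|\cZ|}-\delta_{xw}f_z(x,y).
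\end{equation}

Assume that $h\ge0$ on all types, and let $\lambda=(\xi,\eta)$ and
$\mu=(\xi',\eta')$ be tight. Choose settings $z$ and $w$ at which they differ,
and put
\[
a:=\xi_z\ne\xi'_z=:b,\qquad y:=\eta_w\ne\eta'_w=:y'.
\]
Let $d_\lambda$ and $d_\mu$ be the values of $h$ on the types obtained from
$\lambda$ and $\mu$ by exchanging $a$ and $b$ at the setting $z$. Let
$e_\lambda$ and $e_\mu$ be the values obtained by exchanging $y$ and $y'$ at
the setting $w$. If both exchanges are made, the values are
$d_\lambda+e_\lambda+J$ and $d_\mu+e_\mu+J$, where
\[
J:=F_{zw}(a,y)+F_{zw}(b,y')-F_{zw}(a,y')-F_{zw}(b,y).
\]

\begin{lemma}\label{lem:two}
In this situation, assume $J\neq0$.
\begin{enumerate}
\item[(i)] If $d_\lambda=d_\mu=0$, then $h\ge0$ is violated by every coherent
pair.
\item[(ii)] If $d_\lambda=e_\lambda=0$, then $h\ge0$ is violated by some pure
state of two qubits.
\end{enumerate}
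\end{lemma}

\begin{proof}
For every setting except $z$ on the left and $w$ on the right, measure in the
basis $(|i\rangle)_i$. Answer as $\mu$ would if $i=1$, and as $\lambda$ would
otherwise. For the setting $z$ do the same, but replace $|0\rangle$ and
$|1\rangle$ by
\[
\cos\alpha\,|0\rangle+\sin\alpha\,|1\rangle
\qquad\hbox{and}\qquad
-\sin\alpha\,|0\rangle+\cos\alpha\,|1\rangle .
\]
For the setting $w$ use an angle $\beta$ in the same way.

We have $\tr\rho\,(A\otimes B)=\sum_{i,j}\rho_{ij}A_{ji}B_{ji}$. The terms with
$i=j$ describe a classical population. For $i=0$ it consists of the type
$\lambda$, in which the two exchanges are made independently with probabilities
$\sin^2\alpha$ and $\sin^2\beta$. For $i=1$ the same holds with $\mu$. For
$i\ge2$ we get the tight type $\lambda$.

A term with $i\ne j$ vanishes unless both operators are non-diagonal. This
happens only for the pair of settings $(z,w)$ and for $\{i,j\}=\{0,1\}$. The
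off-diagonal entries of $A_{a|z}$ and $A_{b|z}$ are $\frac12\sin2\alpha$ and
$-\frac12\sin2\alpha$. Those of $B_{y|w}$ and $B_{y'|w}$ are
$\frac12\sin2\beta$ and $-\frac12\sin2\beta$. Altogether,
\begin{align}
h={}&(p\,d_\lambda+p'd_\mu)\sin^2\alpha+(p\,e_\lambda+p'e_\mu)\sin^2\beta
\nonumber\\
&+(p+p')J\sin^2\alpha\,\sin^2\beta+\tfrac12\kappa J\sin2\alpha\,\sin2\beta .
\label{eq:value}
\end{align}

In case (i) take $\alpha=\pi/4$. With
$E:=p\,e_\lambda+p'e_\mu+(p+p')J/2$ we obtain
$h=E\sin^2\beta+\frac12\kappa J\sin2\beta$. The minimum over $\beta$ is
\begin{equation}\label{eq:size}
\tfrac12\Big(E-\sqrt{E^2+\kappa^2J^2}\Big)<0 .
\end{equation}

In case (ii), $J=d_\lambda+e_\lambda+J$ is the value of a type, so $J>0$. Take
the state $\cos\theta\,|00\rangle+\sin\theta\,|11\rangle$ and $\beta=-\alpha$.
Then (\ref{eq:value}) becomes
\[
h=\alpha^2\big((d_\mu+e_\mu)\sin^2\theta-2J\sin\theta\cos\theta\big)
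+O(\alpha^4).
\]
Choose first $\theta>0$ so small that the bracket is negative, and then
$\alpha\ne0$ small.
\end{proof}

For the CHSH inequality the conclusion of (i) is familiar from Gisin's theorem
\cite{Gisin}, and (ii) is the regime of weak entanglement known from Eberhard
and Hardy \cite{Eberhard,Hardy}. What remains is to find suitable types for an
inequality whose coefficients we do not know.

\section{All facets except the natural ones are violated}

\begin{lemma}\label{lem:top}
Let $h\ge0$ be a classical inequality of the form (\ref{eq:h}) that holds with
equality at a point $(P,q)\in\cC$ with strictly positive table. Let $z$ be an
arm for which $f_z$ is not constant, and let $(x,y')$ be a cell where $f_z$ is
maximal. If
\[
P(x,y'|z)<q(x,y'),
\]
then the inequality is violated by every coherent pair.
\end{lemma}

\begin{proof}
Write $(P,q)$ as a mixture of types. All of them are tight. Let $m<M$ be the
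smallest and the largest value of $f_z$.

Since the table is positive, some type $\lambda=(\xi,\eta)$ of the mixture
shows in arm $z$ a cell with value $m$. By $(*)$ this is the largest value
available to that type. As it is also the smallest value of $f_z$,
\[
f_z(\tilde x,\eta_{\tilde x})=m\qquad\hbox{for all }\tilde x\in\cX .
\]
Hence $\lambda$ stays tight whatever its decision in arm $z$ is. We reset this
decision to $\xi_z:=x$.

Since $P(x,y'|z)<q(x,y')$, some type $\mu=(\xi',\eta')$ of the mixture has
$\eta'_x=y'$ but chooses a treatment $b:=\xi'_z\neq x$. Because $f_z(x,y')=M$,
the treatment $x$ is a maximizer for $\mu$ as well. By $(*)$, $\mu$ stays tight
when $b$ is replaced by $x$.

Now use Lemma~\ref{lem:two} with the arm $z$, the setting $w=x$, and $a=x$. We
have shown $d_\lambda=d_\mu=0$. The outcome $y:=\eta_x$ satisfies $f_z(x,y)=m$,
so $y\neq y'$. In $J$ the contributions of $c$ and $g$ to (\ref{eq:Fiv})
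cancel, and
\[
J=f_z(x,y')-f_z(x,y)=M-m\neq0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let the numbers of arms, treatments and outcomes be finite and at least two,
and let $\rho$ be any coherent pair.
\begin{enumerate}
\item[(a)] Every point of $\cC$ at which all natural inequalities
(\ref{eq:nat}) are strict is an interior point of $\cQ_\rho$.
\item[(b)] Every facet inequality of $\cC$ is either a natural inequality or is
violated by $\rho$.
\item[(c)] Let $P$ be regular. Every facet of the identified set $\cC(P)$ that
does not lie in a hyperplane $q(x,y)=\max_zP(x,y|z)$ is violated by a model in
$\cQ_\rho$ whose table is exactly $P$. In particular, $\cC(P)$ contains the $q$
of every quantum model with table $P$ if and only if $\cC(P)=\cN(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Otherwise the convex set $\cQ_\rho$ has a supporting hyperplane at this
point $(P,q)$. Thus there is an $h$, not identically zero on $\cV$, that is
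non-negative on $\cQ_\rho$ and vanishes at $(P,q)$. It is classical, since
$\cC\subseteq\cQ_\rho$. By Lemma~\ref{lem:top}, every $f_z$ is constant. Then
(\ref{eq:type}) shows that in a tight type each $\eta_x$ minimizes
$g(x,\cdot)$. As $q$ is strictly positive, for every cell $(x,y)$ there is a
tight type with $\eta_x=y$. So every $g(x,\cdot)$ is constant. Hence $h$ is
constant on $\cV$ and therefore zero, a contradiction.

(b) If a natural inequality holds with equality on the whole facet, it defines
that facet. Otherwise each natural inequality is strict at some point of the
facet, and all are strict at the average of these points. By (a), $\cQ_\rho$
contains a point that violates the facet inequality. By linearity, so does one
of the models of which this point is a mixture.

(c) Since $P$ is regular, it is the table of a classical model that contains
the uniform mixture of types with positive weight. This model is an interior
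point of $\cC$, so the polytope $\cC(P)$ has full dimension. As in (b), a facet
of $\cC(P)$ that lies in none of the given hyperplanes contains a point $q$
with $q(x,y)>\max_zP(x,y|z)$ for all cells. By (a) we have $(P,q')\in\cQ_\rho$
for all $q'$ near $q$, including points beyond the facet. If there is no such
facet, then $\cC(P)$ is defined by natural inequalities and equals $\cN(P)$. In
that case it contains all quantum values of $q$.
\end{proof}

In part (c) the statistician gets no warning. The data have a classical
explanation and pass all tests. Nevertheless, each non-redundant statement
about $q$ that goes beyond the natural bounds can be false.

\section{Bounds on a single effect and tests of the model}
\label{sec:single}

Usually one reports only a bound on one effect $g\cdot q$, or one tests the
model using $P$ alone. The resulting inequalities can be sums of several facet
inequalities of $\cC$, and a sum can be valid in quantum theory although one of
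its terms is not. So a further argument is needed. For two arms we get a
complete answer on regular tables.

\begin{theorem}\label{thm:twoarms}
Consider a trial with two arms and any finite numbers of treatments and
outcomes. Let $P$ be regular and let $g\cdot q$ be any linear effect. The sharp
classical bound $g\cdot q\ge L_\cC(P)$ holds for all quantum models with table
$P$ if and only if $L_\cC(P)=L_\cN(P)$.
\end{theorem}

\begin{proof}
The natural bound is always valid. Assume therefore that $L_\cC(P)>L_\cN(P)$
and that no quantum model with table $P$ has $g\cdot q<L_\cC(P)$. The infimum
of $g\cdot q$ over the quantum models with a given table is a convex function
of the table. It is finite near $P$, so it has a subgradient at $P$. This gives
an $h$ of the form (\ref{eq:h}), with the given $g$, that is non-negative on
all quantum models and vanishes at every optimal classical model for $P$. All
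types occurring in such optimal models are tight. We will find among them the
configuration of Lemma~\ref{lem:two}(ii).

Adding a constant to $g(x,\cdot)$ shifts all bounds equally. So we may assume
$g\ge0$ and $g(x,o_x)=0$ for some outcome $o_x$. In an optimal model we may
also assume that $\eta_x=o_x$ whenever a type takes $x$ in neither arm. Such a
type is specified by the pair $[r,s]$ of cells that it shows in the arms $z_0$
and $z_1$. A pair is \emph{allowed} if $r=s$ or if $r$ and $s$ have different
treatments. A model for $P$ is a distribution $\pi$ on the allowed pairs with
marginals $P(\cdot|z_0)$ and $P(\cdot|z_1)$, and
\[
g\cdot q=\sum_r g(r)\big(P(r|z_0)+P(r|z_1)-\pi[r,r]\big),\qquad
L_\cN(P)=\sum_r g(r)\max_zP(r|z).
\]
Thus $\pi$ is optimal when it maximizes $\sum_rg(r)\pi[r,r]$. Fix an optimal
$\pi$.

Since $L_\cC(P)>L_\cN(P)$, there is a cell $r=(x,y)$ with $g(r)>0$ and
$\pi[r,r]<\min_zP(r|z)$. Hence pairs $[r,s]$ and $[s',r]$ occur in $\pi$, where
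the treatments of $s$ and $s'$ differ from $x$. In each of the following
exchanges we move a small weight from the pairs on the left to those on the
right. This preserves the table.

First, if $[s',s]$ were allowed, the exchange
\[
[r,s],\ [s',r]\ \longrightarrow\ [r,r],\ [s',s]
\]
would improve $\pi$. So $s$ and $s'$ are different cells with the same
treatment $x'\neq x$.

Second, some pair $[s,t]$ occurs, because $P(s|z_0)>0$. If $t\neq s$, then the
treatment of $t$ is not $x'$, and
\[
[r,s],\ [s',r],\ [s,t]\ \longrightarrow\ [r,r],\ [s,s],\ [s',t]
\]
would improve $\pi$. So $[s,s]$ occurs and is tight.

Third, put $o:=(x,o_x)$, which differs from $r$. Some pair $[o,t]$ occurs. If
$t=o$, then
\[
[r,s],\ [s',r],\ [o,o]\ \longrightarrow\ [r,r],\ [o,s],\ [s',o]
\]
would improve $\pi$, since $g(o)=0$. So the treatment of $t$ is not $x$. The
exchange $[r,s],[o,t]\to[o,s],[r,t]$ is then allowed and preserves optimality.
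Hence $[o,s]$ is tight.

Now take $\lambda:=[o,s]$, $\mu:=[s',r]$, the arm $z_0$, and the setting $w=x$.
The two types decide for $x$ and $x'$ in this arm, and they respond to $x$ with
$o_x$ and $y$. Changing the decision of $\lambda$ gives $[s,s]$, and changing
its response gives $[r,s]$. So $d_\lambda=e_\lambda=0$. Making both changes
gives the type $[s,s]$ with its unobserved response to $x$ altered from $o_x$
to $y$. Its value is $J=g(r)>0$. By Lemma~\ref{lem:two}(ii), some quantum model
has $h<0$, a contradiction.
\end{proof}

In particular, the Balke--Pearl bound fails at \emph{every} regular table at
which it improves on the natural bound. Some restriction on the table is
necessary. Consider the classical binary table
\[
P(x_1,y_1|z_j)=P(x_0,y_j|z_j)=\tfrac12\qquad(j=0,1).
\]
The natural bounds give $q(x_0,y_j)=\frac12$, but only $q(x_1,y_1)\ge\frac12$.
Let $\psi$ purify the state of a quantum model with this table. The positive
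operators $A_{x_1|z_j}\otimes B_{y_j|x_0}$ and
$A_{x_0|z_j}\otimes B_{y_{1-j}|x_0}$ have expectation zero, so they annihilate
$\psi$. Hence $A_{x_0|z_j}\psi=B_{y_j|x_0}\psi$. Summing over $j$ and taking
complements gives $(A_{x_1|z_0}+A_{x_1|z_1})\psi=\psi$. Therefore
$q(x_1,y_1)=\sum_jP(x_1,y_1|z_j)=1$, just as in the classical case.

For more arms we use the fact that a classical inequality remains true when its
terms are evaluated in different arms, in the following sense. Let
$t_{z0}<\dots<t_{zk_z}$ be the values of $f_z$, and let $S_{zj}$ be the set of
cells where $f_z\ge t_{zj}$. In the \emph{split trial}, an arm $z$ with
$k_z\ge1$ is replaced by copies $(z,1),\dots,(z,k_z)$. Arms with $k_z=0$ are
kept. The \emph{split form} of $h$ is
\[
\tilde h:=c+g\cdot q-\sum_z\Big(t_{z0}
+\sum_{j=1}^{k_z}(t_{zj}-t_{z,j-1})\,P\big(S_{zj}\,|\,(z,j)\big)\Big).
\]
It agrees with $h$ if all copies of an arm have the same statistics. As the
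sets $S_{zj}$ are nested, every $\eta$ satisfies
\[
\max_xf_z(x,\eta_x)=t_{z0}+\sum_{j=1}^{k_z}(t_{zj}-t_{z,j-1})
\max_x 1_{S_{zj}}(x,\eta_x).
\]
So $h$ and $\tilde h$ have the same minimum over types, and $\tilde h\ge0$ is
classical whenever $h\ge0$ is. For example, the inequality violated in
\cite{JB} can be written as
\[
ACE\ \ge\ P(x_1,y_1|z_0)+P\big(\{(x_0,y_0),(x_1,y_1)\}\,|\,z_0\big)
+P(y_0|z_1)-2 .
\]
Its split form evaluates the three probabilities in three arms, as in the
multi-arm bounds of Richardson and Robins \cite{RR}. That the classical model
is governed by such probabilities of events is known from \cite{Song}.

\begin{theorem}\label{thm:split}
For any finite numbers of arms, treatments and outcomes, let $h\ge0$ be a
classical inequality that holds with equality at a point $(P,q)\in\cC$ with
strictly positive table. Assume one of the following.
\begin{enumerate}
\item[(a)] The bound is better than the natural one there, i.e.,
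$g\cdot q>L_\cN(P)$.
\item[(b)] We have $g=0$, $h$ is not identically zero, and $P$ satisfies all of
Pearl's inequalities (\ref{eq:pearl}) strictly.
\end{enumerate}
Then the split form $\tilde h\ge0$ is violated by every coherent pair.
\end{theorem}

\begin{proof}
Let every patient behave in all copies of an arm as in the original. This gives
a classical model of the split trial with positive table and $\tilde h=0$.
Suppose that some coherent pair does not violate $\tilde h\ge0$. In the arm
$(z,j)$ the coefficient of $\tilde h$ is non-constant and maximal on all of
$S_{zj}$. By Lemma~\ref{lem:top}, every cell in one of the sets $S_{zj}$,
$j\ge1$, satisfies $q(x,y)=P(x,y|z)$.

Let $(x,y)$ be a cell with positive excess $q(x,y)-\max_zP(x,y|z)$. It belongs
to none of these sets. Take a tight type of the split trial with $\eta_x=y$,
and change this response to any $y'$, keeping all decisions. None of the
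probabilities $P(S_{zj}|(z,j))$ decreases. So the new type $\mu$ satisfies
\begin{equation}\label{eq:flip}
0\le\tilde h(\mu)\le g(x,y')-g(x,y).
\end{equation}
Hence all the excess is concentrated on minimizers of $g(x,\cdot)$, and
$g\cdot q=L_\cN(P)$. This contradicts (a).

Under (b), some $f_z$ is not constant. Choose a cell $(x,y')\in S_{z1}$. Since
Pearl's inequality for $x$ is strict, some cell $(x,y)$ has positive excess.
Construct $\mu$ as above. It is tight by (\ref{eq:flip}). It does not choose
$x$ in the arm $(z,1)$, because then the change from $y$ to $y'$ would have
made $\tilde h$ negative. Mixing $\mu$ into our model, with weight $\frac12$,
therefore gives a point with $\tilde h=0$, positive table, and
$P(x,y'|(z,1))<q(x,y')$. By Lemma~\ref{lem:top}, every coherent pair violates
$\tilde h\ge0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $\rho$ be any coherent pair.
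\begin{enumerate}
\item[(a)] Let $P$ be regular with $L_\cC(P)>L_\cN(P)$. One can replace each
arm by fewer than $|\cX||\cY|$ identical copies so that, arbitrarily close to
the resulting table, there is a regular table $P'$ with a model
$(P',q')\in\cQ_\rho$ satisfying $g\cdot q'<L_\cC(P')$.
\item[(b)] Consider a facet of the polytope of classical tables that is neither
a positivity constraint nor one of Pearl's inequalities. Its split form is
violated by $\rho$. If its coefficients take at most two values in each arm,
the facet inequality itself is violated by $\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A subgradient of the convex function $L_\cC$ at $P$ gives a classical $h$
that vanishes at an optimal model $(P,q)$. Theorem~\ref{thm:split}(a) provides
a model with $\tilde h<0$. Mix it, with small weight, into the copied classical
model. The result $(P',q')$ has $\tilde h<0$, which implies
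$g\cdot q'<L_\cC(P')$. The copied table is regular, being a mixture of a
classical table and the uniform one. So $P'$ is regular if the weight is small.

(b) By the averaging argument used for Theorem~\ref{thm:main}(b), the facet
contains a positive table at which all of Pearl's inequalities are strict.
Apply Theorem~\ref{thm:split}(b). If all $k_z\le1$, then $\tilde h=h$.
\end{proof}

The tests of Bonet and of K\'edagni and Mourifi\'e for binary treatment and
outcome \cite{Bonet,KM} are of the two-valued kind. We do not know whether the
splitting can be avoided in general.

\section{A drug without influence and Bell's inequalities}
\label{sec:bell}

In the models above the treatment does act on the patient, since it selects the
measurement on the right. Janzing and Beth also described a trial in which it
need not act at all. After the decision $x$, a second drug is given or withheld
at random, with enforced compliance. Denote this by $w\in\{0,1\}$. If the first
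treatment has no influence, a classical type consists of the decisions $\xi_z$
and two outcomes $\eta_0,\eta_1$. The tables $P(x,y|z,w)$ then form the local
polytope of a Bell experiment in which the right party has two settings. With
quantum noise one has $P(x,y|z,w)=\tr\rho\,(A_{x|z}\otimes B_{y|w})$ instead.
Each facet of the local polytope is a classical test of the hypothesis that the
first treatment is inert. Is any of them reliable under quantum noise?

This is a case of Gill's question whether every Bell facet other than
positivity has a quantum violation \cite{Gill}. For three parties the answer is
negative \cite{GYNI}. For two parties it is positive for correlation
inequalities \cite{ECW}, and it is positive if almost-quantum correlations are
admitted \cite{Ram}. If one party has two binary measurements, all nontrivial
facets are of CHSH type and hence violated \cite{Pironio}. The closest result
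to ours is in \cite{Gen}. It gives a two-qubit violation of every nontrivial
facet when one party has two measurements, one of which is binary. We need no
restriction on the outcomes, and any entangled pure state will do.

\begin{theorem}\label{thm:bell}
Consider a two-party Bell experiment in which one party has two settings. The
other party may have any finite number of settings, and each measurement any
finite number of outcomes. Let $h\ge0$ be a Bell inequality that does not
vanish on the whole local polytope, but holds with equality at a local table
with strictly positive entries. Then it is violated by every coherent pair. In
particular, every facet other than a positivity constraint is violated by every
entangled pure state.
\end{theorem}

\begin{proof}
Write $h$ in the form (\ref{eq:F}), and suppose that some coherent pair does
not violate it. By positivity of the table, for all $z,w,x,y$ there is a tight
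type with $\xi_z=x$ and $\eta_w=y$.

Fix a setting $z$ and two results $a\neq b$, and put
\[
u(y):=F_{z0}(a,y)-F_{z0}(b,y),\qquad v(y):=F_{z1}(b,y)-F_{z1}(a,y).
\]
Changing $\xi_z$ from $a$ to $b$ changes the value of a type by
$v(\eta_1)-u(\eta_0)$. Hence tight types satisfy
\begin{equation}\label{eq:uv}
u(\eta_0)\le v(\eta_1)\ \hbox{ if }\xi_z=a,\qquad
u(\eta_0)\ge v(\eta_1)\ \hbox{ if }\xi_z=b .
\end{equation}
In case of equality the type stays tight when $a$ and $b$ are exchanged.

Let $M$ and $m$ be the largest and the smallest of all values of $u$ and $v$.
If $M=u(y)$, take a tight type with $\xi_z=a$ and $\eta_0=y$. If $M=v(y)$, take
one with $\xi_z=b$ and $\eta_1=y$. In both cases (\ref{eq:uv}) forces
$u(\eta_0)=v(\eta_1)=M$. Call this type $\lambda$. Interchanging the roles of
$a$ and $b$ in these choices, we find a tight type $\mu=(\xi',\eta')$ with
$\xi'_z\in\{a,b\}$ and $u(\eta'_0)=v(\eta'_1)=m$. We may reset $\xi_z:=a$ and
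$\xi'_z:=b$. If $M>m$, Lemma~\ref{lem:two}(i) applies with $w=0$, since
$d_\lambda=d_\mu=0$ and $J=u(\eta_0)-u(\eta'_0)=M-m$. This contradicts our
supposition.

So $M=m$ for all $z,a,b$, and the value of a type does not depend on $\xi$. It
has the form $\gamma_0(\eta_0)+\gamma_1(\eta_1)$. In a tight type $\eta_w$
minimizes $\gamma_w$, and every outcome occurs in a tight type. Hence
$\gamma_0$ and $\gamma_1$ are constant and $h$ vanishes on all types, contrary
to the hypothesis.

Finally, on a facet that is not a positivity constraint no entry of the table
vanishes identically. By averaging, the facet contains a strictly positive
table.
\end{proof}

The first assertion of the theorem becomes false with four settings on each
side, as the nonlocal computation games of Linden et al.\ \cite{LPSW} show. Let
$K$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Since
$K^2=4\cdot{\bf 1}$, observables with values $\pm1$ satisfy
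$\sum_{z,w}K_{zw}\langle A_z\otimes B_w\rangle\le8$ in every quantum state. The
bound is attained by the six types with $\sum_w\eta_w=0$ and $\xi=-\eta$, and
by the two types with constant $\eta$ and $\xi=\eta$. The uniform mixture of
these eight types has a strictly positive table. Theorem~\ref{thm:main}(a)
shows that a trial with noncompliance has no such exception, although its right
system may have arbitrarily many settings.

\section{Little coherence is required}

Janzing and Beth noted that a violation needs coherence to last from the
decision until the response, and regarded this as a reason to doubt that it
occurs. For pure dephasing in the correlated bases, our results show that there
is no threshold below which the classical facets become valid again. Such
dephasing reduces $\kappa$, but the state remains a coherent pair as long as
$\kappa\neq0$. By Theorems~\ref{thm:main} and~\ref{thm:bell} it still violates
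every non-natural facet of $\cC$ and every nontrivial facet for the trial with
two drugs. Moreover, the pair need be present only in an arbitrarily small
fraction of the patients, if the others form a classical population on the
facet.

This does not mean that the error is large. Formula (\ref{eq:size}) guarantees
a violation only of order $\kappa^2$, with a constant that depends on the
inequality. Noise that destroys the perfect correlation of the two bases is not
covered at all. The conclusion concerns what can be proved from a trial. For a
regular table, the classical identified set can be justified without an
assumption on the physics of the latent factors precisely when it coincides
with the set given by the natural bounds.

\begin{thebibliography}{99}
\small

\bibitem{Robins} J.~M. Robins. The analysis of randomized and non-randomized
AIDS treatment trials using a new approach to causal inference in longitudinal
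studies. In {\em Health Service Research Methodology: A Focus on AIDS},
113--159, 1989.

\bibitem{Manski} C.~F. Manski. Nonparametric bounds on treatment effects.
{\em Amer. Econ. Rev.} 80, 319--323, 1990.

\bibitem{BP} A.~Balke and J.~Pearl. Bounds on treatment effects from studies
with imperfect compliance. {\em J. Amer. Statist. Assoc.} 92, 1171--1176, 1997.

\bibitem{Pearl} J.~Pearl. {\em Causality}. Cambridge University Press, 2000.

\bibitem{Bonet} B.~Bonet. Instrumentality tests revisited. In {\em Proc. 17th
Conference on Uncertainty in Artificial Intelligence}, 48--55, 2001.

\bibitem{RR} T.~S. Richardson and J.~M. Robins. ACE bounds; SEMs with
equilibrium conditions. {\em Statist. Sci.} 29, 363--366, 2014.

\bibitem{KM} D.~K\'edagni and I.~Mourifi\'e. Generalized instrumental
inequalities: testing the instrumental variable independence assumption.
{\em Biometrika} 107, 661--675, 2020.

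\bibitem{Kitagawa} T.~Kitagawa. The identification region of the potential
outcome distributions under instrument independence. {\em J. Econometrics} 225,
231--253, 2021.

\bibitem{Song} Y.~Song, F.~R. Guo, K.~C.~G. Chan, and T.~S. Richardson. The
categorical instrumental variable model: characterization, partial
identification, and statistical inference. arXiv:2405.09510.

\bibitem{Bou} A.~Boushehrian, M.~R. Badri, S.~Akbari, and N.~Kiyavash.
Fundamental limits and optimal methods for sharp analytical causal bounds in
instrumental variable models. arXiv:2604.12802.

\bibitem{JB} D.~Janzing and T.~Beth. Quantum noise influencing human behaviour
could fake effectiveness of drugs in clinical trials. arXiv:quant-ph/0208006.

\bibitem{Pearl95} J.~Pearl. On the testability of causal models with latent and
instrumental variables. In {\em Proc. 11th Conference on Uncertainty in
Artificial Intelligence}, 435--443, 1995.

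\bibitem{HLP} J.~Henson, R.~Lal, and M.~F. Pusey. Theory-independent limits on
correlations from generalised Bayesian networks. {\em New J. Phys.} 16, 113043,
2014.

\bibitem{Chaves} R.~Chaves et al. Quantum violation of an instrumental test.
{\em Nature Physics} 14, 291--296, 2018.

\bibitem{VH} T.~Van Himbeeck et al. Quantum violations in the Instrumental
scenario and their relations to the Bell scenario. {\em Quantum} 3, 186, 2019.

\bibitem{Pod19} D.~Poderini, R.~Chaves, I.~Agresti, G.~Carvacho, and
F.~Sciarrino. Exclusivity graph approach to Instrumental inequalities.
arXiv:1909.09120.

\bibitem{GMC} M.~Gachechiladze, N.~Miklin, and R.~Chaves. Quantifying causal
influences in the presence of a quantum common cause. {\em Phys. Rev. Lett.}
125, 230401, 2020.

\bibitem{Pod24} D.~Poderini, R.~Nery, G.~Moreno, S.~Zamora, P.~Lauand, and
R.~Chaves. Observational-interventional Bell inequalities. arXiv:2404.05015.

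\bibitem{Gisin} N.~Gisin. Bell's inequality holds for all non-product states.
{\em Phys. Lett. A} 154, 201--202, 1991.

\bibitem{Eberhard} P.~H. Eberhard. Background level and counter efficiencies
required for a loophole-free Einstein-Podolsky-Rosen experiment.
{\em Phys. Rev. A} 47, R747, 1993.

\bibitem{Hardy} L.~Hardy. Nonlocality for two particles without inequalities
for almost all entangled states. {\em Phys. Rev. Lett.} 71, 1665, 1993.

\bibitem{Gill} R.~Gill. Bell inequalities holding for all quantum states,
part~B. Problem~26 in O.~Kr\"uger and R.~F. Werner, Some open problems in
quantum information theory. arXiv:quant-ph/0504166.

\bibitem{GYNI} M.~L. Almeida et al. Guess your neighbor's input: a multipartite
nonlocal game with no quantum advantage. {\em Phys. Rev. Lett.} 104, 230404,
2010.

\bibitem{ECW} L.~Escol\`a-Farr\`as, J.~Calsamiglia, and A.~Winter. All tight
correlation Bell inequalities have quantum violations. arXiv:1908.06669.

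\bibitem{Ram} R.~Ramanathan. All two-party facet Bell inequalities are violated
by Almost Quantum correlations. arXiv:2004.07673.

\bibitem{Pironio} S.~Pironio. All CHSH polytopes. arXiv:1402.6914.

\bibitem{Gen} Generation of Bell facets and exact quantum bounds. Preprint,
arXiv:2612.25647.

\bibitem{LPSW} N.~Linden, S.~Popescu, A.~J. Short, and A.~Winter. Quantum
nonlocality and beyond: limits from nonlocal computation. {\em Phys. Rev.
Lett.} 99, 180502, 2007.

\end{thebibliography}
\end{document}
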